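# Sharp Fixed-Point Error and Finite-Sample Convergence of Quantile Retrace in Multi-step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze multi-step off-policy distributional RL with quantile representations. The main theorem of Tang et al. (2022) asserts that projected distributional Retrace contracts in $W_\infty$ at the value-based rate $\beta$, and that its fixed point amplifies the projection error by at most $(1-\beta)^{-1}$. We show that both assertions fail as stated, and that the second holds, with optimal order, up to an absolute constant. We also find the order of the worst-case amplification in every $W_p$. In $W_1$ it is bounded in the number of atoms exactly when $\beta<1/2$. Our main results extend these guarantees from the exact operator to the sample-based algorithm Quantile Regression-Retrace. With geometrically decaying step sizes, its last iterate reaches the $W_\infty$ bound at a geometric rate. With the decay set by the number of updates $K$, its $W_1$ error with $m$ atoms is $O(1/m)+\tilde O(K^{-1/2})$. Rewards need only be bounded, whereas earlier finite-sample analyses of quantile TD learning are one-step and assume densities.

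## 1 Introduction

Distributional reinforcement learning (RL) predicts the law of the discounted return [2]. A common choice is to store $m$ quantiles per state-action pair [3]. Every bootstrapping step then incurs a projection error, and multi-step methods such as Retrace [4] promise to reduce its effect by bootstrapping less often.

Tang et al. [1] introduced distributional Retrace and its sample-based version, Quantile Regression-Retrace (QR-Retrace). Their Theorem 1 concerns the exact projected operator. It states geometric convergence and a bound on the fixed-point error, both governed by the contraction rate $\beta\le\gamma$ of value-based Retrace. They leave the convergence of the sample-based algorithm open. Later theory for quantile temporal-difference learning (QTD) covers one-step updates, and is either asymptotic [5] or relies on reward densities [6, 7]. Does $\beta$ govern the accuracy of multi-step quantile learning, and does it still do so when the operator is replaced by samples?

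The answer to both questions is yes, although the projected operator is not a $\beta$-contraction. Our contributions are as follows.

**Quality of the fixed point.** A three-state example refutes both assertions of [1, Theorem 1] (Section 3). By a different argument we prove that the $W_\infty$ amplification is at most $7/(1-\beta)$, which is the optimal order. For finite $p$ we find a threshold that separates bounded, logarithmic and polynomial amplification in $m$ (Section 4).

**Geometric convergence from samples.** We show that QR-Retrace itself converges geometrically in $W_\infty$ down to an error of the same optimal order. Under a margin condition it converges geometrically to the fixed point (Theorem 3).

**A root-$K$ rate for all bounded rewards.** We bound the $W_1$ error of the last iterate with explicit constants, no burn-in, and a statistical term that depends only logarithmically on $m$ (Theorem 4). The bound allows discrete rewards, off-policy data and signed back-up targets. To our knowledge it is new even for one-step QTD.

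## 2 Background

Consider a Markov decision process with finite state space $\mathcal X$, finite action space $\mathcal A$ and discount factor $\gamma\in(0,1)$. Rewards have arbitrary distributions on $[R_{\min},R_{\max}]$. Write $\mathcal Y=\mathcal X\times\mathcal A$, $Y_t=(X_t,A_t)$ and $G_{0:t}=\sum_{s=0}^t\gamma^sR_s$, with $G_{0:-1}=0$. Let $\eta^\pi(y)$ be the law of the return from $y$ under the target policy $\pi$.

Fix an interval $I=[V_-,V_+]$ of length $D>0$ that contains $[R_{\min},R_{\max}]/(1-\gamma)$. All return distributions and their estimates are supported on $I$. For such a distribution $\nu$, let $F_\nu$ be its CDF and let $F_\nu^{-1}(u)=\inf\{s:F_\nu(s)\ge u\}$ for $u\in(0,1]$. We set $F_\nu^{-1}(u)=V_-$ for $u\le0$ and $F_\nu^{-1}(u)=V_+$ for $u>1$. The Wasserstein distance is $W_p(\nu,\nu')=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_{L^p(0,1)}$, and $\bar W_p$ is its maximum over $\mathcal Y$.

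### 2.1 Distributional Retrace

Data come from a behavior policy $\mu$ whose support contains that of $\pi$. Let $\rho_t=\pi(A_t|X_t)/\mu(A_t|X_t)$. The trace $c_t\in[0,\rho_t]$ is a function of the history up to $Y_t$, and $c_{1:t}=c_1\cdots c_t$ with $c_{1:0}=1$. With $\mathrm b_t(s)=G_{0:t-1}+\gamma^ts$, the path-dependent TD error and the distributional Retrace operator of [1] are

$$
\tilde\Delta_{0:t}=\sum_a\pi(a|X_{t+1})(\mathrm b_{t+1})_\#\eta(X_{t+1},a)-(\mathrm b_t)_\#\eta(Y_t),
$$

$$
\mathcal R\eta(y)=\eta(y)+\sum_{t\ge0}\mathbb E_\mu\big[c_{1:t}\tilde\Delta_{0:t}\mid Y_0=y\big].
$$

The series is understood as a weak limit. The value-based contraction rate is

$$
\beta=\max_y\sum_{t\ge1}\gamma^t\,\mathbb E_\mu[c_{1:t-1}(1-c_t)\mid Y_0=y].
$$

### 2.2 Quantile representations

An array $z\in\mathcal Z=I^{\mathcal Y\times[m]}$, not necessarily sorted, represents $\eta_z(y)=\frac1m\sum_i\delta_{z(y,i)}$. Inequalities between arrays are coordinatewise. Let $\tau_i=(2i-1)/(2m)$. For a shift $\epsilon\in\mathbb R$ of the quantile levels, define

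$$
\Pi_\epsilon\nu=\frac1m\sum_{i=1}^m\delta_{F_\nu^{-1}(\tau_i+\epsilon)},
\qquad
\Phi_\epsilon(z)(y,i)=F^{-1}_{\mathcal R\eta_z(y)}(\tau_i+\epsilon).
$$

Thus $\Phi_\epsilon$ is $\Pi_\epsilon\mathcal R$ written on arrays. The usual quantile projection is $\Pi_{\mathcal Q}=\Pi_0$. It minimizes the $W_1$ distance among distributions with $m$ equally weighted atoms [3]. We write

$$
d_p=\bar W_p(\Pi_{\mathcal Q}\eta^\pi,\eta^\pi)
$$

for the projection error, and $\eta^\pi_{\mathcal R}$ for the fixed point of $\Pi_{\mathcal Q}\mathcal R$. Theorem 1 of [1] asserts that $\Pi_{\mathcal Q}\mathcal R$ is $\beta$-contractive under $\bar W_\infty$, and that $\bar W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)\le d_\infty/(1-\beta)$.

## 3 Understanding projected distributional Retrace

We begin with a probabilistic form of the convex combination property [1, Lemma 1]. Follow $\pi$ from $Y_0=y$. At each time $t\ge1$, after observing $Y_t$, stop with probability $1-c_t/\rho_t$. Let $N\in\{1,2,\dots,\infty\}$ be the stopping time, let $\mathbb P_y$ and $\mathbb E_y$ refer to this process, and put $\gamma^\infty=0$. For $1\le p<\infty$ define

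$$
\beta_p=\max_y\big(\mathbb E_y[\gamma^{pN}]\big)^{1/p}\le\gamma .
$$

All proofs are in the appendices.

**Lemma 1. (Stopped return)** $\mathcal R\eta(y)$ is the law of $G_{0:N-1}+\gamma^NZ$, where $Z\sim\eta(Y_N)$ given the stopped trajectory. Moreover, $\mathcal R\eta^\pi=\eta^\pi$, $\beta_1=\beta$, and $\mathcal R$ is $\beta_p$-contractive under $\bar W_p$. Every map $\Phi=\Phi_\epsilon$ satisfies

$$
z\le z'+c\mathbf 1,\ \ c\ge0\quad\Longrightarrow\quad\Phi(z)\le\Phi(z')+\gamma c\mathbf 1. \tag{1}
$$

By (1), $\Phi_\epsilon$ is a $\gamma$-contraction in the maximum norm. We denote its fixed point by $z^*_\epsilon$ and put $\xi_\epsilon=\eta_{z^*_\epsilon}$, so that $\xi_0=\eta^\pi_{\mathcal R}$.

The proof in [1] obtains $\beta$ in place of $\beta_p$ by treating $W_p$ as convex under mixtures. That convexity holds for $W_p^p$, but fails for $W_p$ when $p>1$. The conclusion fails as well.

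**Proposition 1. (Failure of $\beta$-contraction)**

1. For every $m$, $\gamma$ and $\beta\in(0,\gamma)$, there are an on-policy three-state instance with $D=1$ and an initial $\eta_z$ such that $\bar W_\infty((\Pi_{\mathcal Q}\mathcal R)^k\eta_z,\eta^\pi_{\mathcal R})\ge\gamma^k$ for all $k$.
2. There are instances with arbitrarily small $\beta$ and $\bar W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)=2d_\infty>0$.

In general, the contraction argument therefore gives only the one-step bound $d_\infty/(1-\gamma)$.

## 4 Quality of the fixed point

### 4.1 The supremum $\infty$-Wasserstein distance

The dependence on $\beta$ can nevertheless be recovered. Two facts replace contraction. The iteration never moves mass across a gap of length greater than $d_\infty$ in the support of $\eta^\pi(y)$. Elsewhere, the error can be controlled in quantile levels, where it accumulates at rate $\beta$.

**Theorem 1. (Fixed point quality in $\bar W_\infty$)** For every instance and every $m$,

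$$
\bar W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)\le\frac{7d_\infty}{1-\beta},
\qquad
\bar W_\infty(\xi_\epsilon,\eta^\pi)\le\frac{9d_\infty}{1-\beta}\quad\text{for }|\epsilon|\le\frac1{4m}.
$$

Conversely, for every $m$ there is a sequence of instances with $\beta\to1-\frac1{2m}$ and $(1-\beta)\bar W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)/d_\infty\to1$.

By Proposition 1, the best absolute constant in the first bound lies between 2 and 7. For on-policy learning with $c_t=\gamma$ we have $\beta=\gamma/(1+\gamma)$, so the amplification is below 14 for every discount factor.

### 4.2 Finite-order Wasserstein distances

The error $d_\infty$ need not vanish as $m$ grows, whereas $d_1\le D/(2m)$. This motivates the same question for finite $p$.

**Theorem 2. (Fixed point quality in $\bar W_p$)** Let $1\le p<\infty$, $\theta=2^{1/p}\beta_p$ and

$$
\Lambda=\sum_{k\ge0}\min\{\theta^k,\ m^{1/p}\gamma^k\}.
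$$

1. Every instance satisfies $\bar W_p(\eta^\pi_{\mathcal R},\eta^\pi)\le5\Lambda d_p$.
2. Fix $p$, $\gamma$ and $\beta_p\le\gamma$ with $\theta\ge1$. There is $c>0$ such that, for all large $m$, some instance with these parameters has $\bar W_p(\eta^\pi_{\mathcal R},\eta^\pi)\ge c\Lambda d_p>0$.
3. If $\beta<1/2$, then $\bar W_1(\eta^\pi_{\mathcal R},\eta^\pi)\le d_1/(1-2\beta)$. For every $\beta\in(0,1/2)$, equality holds in some instance with $d_1>0$.

The worst-case amplification is thus bounded in $m$ if $\beta_p^p<1/2$. It has order $\log m$ if $\beta_p^p=1/2$, and order $m^{\log\theta/(p\log(\theta/\gamma))}$ otherwise. For one-step learning with $\gamma>1/2$, the $W_1$ amplification has order $m^{\log_2(2\gamma)}$. Traces long enough to give $\beta<1/2$ reduce it to a constant.

## 5 Sample-based multi-step distributional reinforcement learning

### 5.1 Quantile Regression-Retrace

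In this section we assume that $\sum_{t\ge0}c_{1:t}$ is almost surely bounded by a constant. This covers all truncated traces and all traces with $c_t\le\lambda<1$. A trajectory drawn from $y$ under $\mu$ gives the signed measure

$$
\hat{\mathcal R}\eta(y)=\eta(y)+\sum_{t\ge0}c_{1:t}\tilde\Delta_{0:t}
=\sum_{t\ge1}\sum_a w_{t,a}\,(\mathrm b_t)_\#\eta(X_t,a),
$$

where $w_{t,a}=c_{1:t-1}(\pi(a|X_t)-c_t\mathbb I[A_t=a])$. The weights sum to one by telescoping, and $\mathbb E_\mu\hat{\mathcal R}\eta=\mathcal R\eta$ by dominated convergence.

Let $B\ge1$ be an almost sure bound on the sum of the positive weights, valid for every $y$. Any bound on $\sum_tc_{1:t}$ will do. If $c_t\le\pi(A_t|X_t)$, all weights are nonnegative and we can take $B=1$. This includes one-step QTD, and $c_t\le\min(1,\rho_t)$ with a deterministic target policy.

The negative stochastic gradient of the quantile regression loss in [1] is

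$$
g(z)(y,i)=\tau_i-\hat{\mathcal R}\eta_z(y)\big((-\infty,z(y,i))\big)\in[-B,B].
$$

At iteration $k$, one fresh trajectory from each $y$ gives an independent copy $g_k$ of $g$. Starting from any $z_0\in\mathcal Z$, we run

$$
z_{k+1}=\operatorname{clip}_I\big(z_k+\alpha_kg_k(z_k)\big),
\qquad
\alpha_k=\alpha_0e^{-\omega k},
\qquad
\frac{D\sqrt\omega}{B}\le\alpha_0\le D, \tag{2}
$$

with decay rate $\omega\in(0,1]$. Apart from clipping, this is the update of [1]. The next lemma shows that the unclipped update is also covered.

**Lemma 2. (Inactive clipping)** Suppose that $[R_{\min},R_{\max}]/(1-\gamma)$ is the middle third of $I$, that $\alpha_0=D\sqrt\omega/B$, and that $\omega\le(1-\gamma)^2/9$. Then clipping never changes an iterate.

### 5.2 Comparison with dynamic programming

Fix $K\ge2$ and $\delta\in(0,1)$. Put

$$
L=\log(8m|\mathcal Y|K/\delta),\qquad h_M=\sum_{j<M}\gamma^j\le\min\{M,(1-\gamma)^{-1}\}.
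$$

The key result says that the iterates of (2) stay between two runs of exact dynamic programming with slightly shifted quantile levels.

**Proposition 2. (Comparison)** Let $M\ge1$ be an integer and let $B\sqrt{8\omega Lh_M}\le\epsilon\le1$. With probability at least $1-\delta$, for all $k\le K$,

$$
\Phi_{-\epsilon}^M(V_-\mathbf 1)-\frac{\epsilon\alpha_k}{2\omega}\mathbf 1\ \le\ z_k\ \le\ \Phi_\epsilon^M(V_+\mathbf 1)+\frac{\epsilon\alpha_k}{2\omega}\mathbf 1 .
$$

The parameters $M$ and $\epsilon$ enter only the analysis. No density is needed because a coordinate above the $(\tau_i+\epsilon)$-quantile of its target has drift at most $-\epsilon$, whatever the shape of that target.

### 5.3 Convergence guarantees

The first consequence is a sample-based counterpart of [1, Theorem 1].

**Theorem 3. (Geometric convergence of QR-Retrace)**

1. If $\omega\le(1-\gamma)/(128B^2m^2L)$, then with probability at least $1-\delta$, for all $k\le K$,
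$$
\bar W_\infty(\eta_{z_k},\eta^\pi)\le\frac{9d_\infty}{1-\beta}+\frac D\omega e^{-\omega k}.
$$
2. Suppose that $\Pi_{\epsilon}\mathcal R\eta^\pi_{\mathcal R}=\Pi_{-\epsilon}\mathcal R\eta^\pi_{\mathcal R}=\eta^\pi_{\mathcal R}$ for some $\epsilon\in(0,1]$. If $\omega\le(1-\gamma)\epsilon^2/(8B^2L)$, then with probability at least $1-\delta$, for all $k\le K$,
$$
\bar W_\infty(\eta_{z_k},\eta^\pi_{\mathcal R})\le\frac D\omega e^{-\omega k}.
$$

With finitely many reward values, as in [1], and truncated traces, each $\mathcal R\eta^\pi_{\mathcal R}(y)$ has finite support. The margin $\epsilon$ in part 2 then exists provided that none of their CDFs takes a value $\tau_i$.

The second consequence places no restriction on $m$ relative to $K$.

**Theorem 4. (Root-$K$ convergence of QR-Retrace)** Let $\omega=(\log K)/K$ and $\Delta_K=28DL^{3/2}/\sqrt K$. Each of the following holds with probability at least $1-\delta$.

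1. For every instance,
$$
\bar W_1(\eta_{z_K},\eta^\pi)\le\frac{D}{m(1-\beta)}+\frac{B\Delta_K}{(1-\beta)^{3/2}}.
$$
2. If $\beta<1/2$,
$$
\bar W_1(\eta_{z_K},\eta^\pi)\le\frac{2d_1}{1-2\beta}+\frac{B\Delta_K}{(1-2\beta)^{3/2}}.
$$
3. If $B=1$,
$$
\bar W_1(\eta_{z_K},\eta^\pi)\le\frac{D}{m(1-\beta)}+\frac{\Delta_K}{1-\beta}.
$$

The schedule $\alpha_k=DK^{-k/K}$ is always admissible. It is shared by all quantiles and uses only $D$ and $K$. The order $K^{-1/2}$ cannot be improved, since the problem contains the estimation of a Bernoulli mean from $K$ draws (Appendix B.1 with $q=0$).

For example, take a Markov reward process with rewards in $[0,1]$, so that $D=(1-\gamma)^{-1}$. The $n$-step traces $c_t=\mathbb I[t<n]$ with $n=\lceil(1-\gamma)^{-1}\rceil$ give $B=1$ and $\beta=\gamma^n\le1/e$. Accuracy $\Delta\le D$ is then reached with $O((1-\gamma)^{-1}\Delta^{-1})$ atoms and $\tilde O((1-\gamma)^{-3}\Delta^{-2})$ transitions per state. This matches the minimax order for a generative model, which categorical methods attain [10, 11]. For one-step QTD, part 3 gives $\tilde O((1-\gamma)^{-4}\Delta^{-2})$ transitions per state.

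## 6 Discussions

**Quantile temporal-difference learning.** Rowland et al. [5] prove almost sure convergence of one-step QTD. The closest finite-sample results are those of Cheng, Li, Peng and Zhang [6, 7]. In [7] they obtain an $m$-independent root-$K$ rate with rank-dependent step sizes. They assume continuous reward densities that are positive in the interior of the reward range, together with endpoint conditions, and their constants depend on the MDP. The model-based analysis [8] makes similar assumptions. The bounds of Wang described in [7, Section 1.2] also involve densities. The finite reward sets of [1] fall outside these results.

Our theorems do not subsume [7], which bounds the distance to the fixed point in every $W_p$ and allows Markovian sampling. The lower bound in [7] for a common step size concerns schedules chosen without knowledge of the number of iterations. Our schedule uses $K$.

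**Fixed-point error.** The one-step bound $D/(2m(1-\gamma))$ in $\bar W_1$ is [5, Proposition 19]; see also [9]. Inequality (3) below is the same argument with $\beta$ in place of $\gamma$. Theorems 1 and 2 instead compare the fixed point with the projection error of the given instance.

**Techniques.** Randomized stopping times are a known description of multi-step operators [12]. Geometric step decay goes back to Goffin [13] and Shor. In stochastic optimization it gives linear rates on sharp functions [14] and adaptation to unknown growth [15]. Arguments that confine iterates to shrinking boxes appear in [16], and the monotonicity of the QTD drift is used in [5–7]. Our barrier takes a minimum over shifted iterates of a monotone map, a device from nonlinear Perron–Frobenius theory [17]. We control its crossings by an exponential drift argument in the style of Hajek [18].

## 7 Conclusion

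The value-based rate $\beta$ is not the contraction rate of projected distributional Retrace, but it does control the accuracy of the fixed point and of the sample-based algorithm, for all bounded reward distributions. We have not shown that the powers of $1-\beta$ in the statistical terms of Theorem 4 are optimal. The best constant in Theorem 1 and the analysis of overlapping updates along a single trajectory also remain open.

## References

[1] Y. Tang, M. Rowland, R. Munos, B. Ávila Pires, W. Dabney, M. G. Bellemare. The nature of temporal difference errors in multi-step distributional reinforcement learning. arXiv:2207.07570, 2022.

[2] M. G. Bellemare, W. Dabney, M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[3] W. Dabney, M. Rowland, M. G. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

[4] R. Munos, T. Stepleton, A. Harutyunyan, M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

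[5] M. Rowland et al. An analysis of quantile temporal-difference learning. *JMLR* 25, 2024.

[6] Z. Cheng, X. Li, Y. Peng, Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.

[7] Z. Cheng, X. Li, Y. Peng, Z. Zhang. Is quantile temporal-difference learning minimax optimal in Wasserstein distances? arXiv:2612.42101, 2026.

[8] Z. Cheng, Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.

[9] M. Rowland et al. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

[10] M. Rowland et al. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.

[11] Y. Peng, L. Zhang, Z. Zhang. Statistical efficiency of distributional temporal difference learning. *NeurIPS*, 2024.

[12] H. Yu, A. R. Mahmood, R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR* 19, 2018.

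[13] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming* 13, 1977.

[14] D. Davis, D. Drusvyatskiy, V. Charisopoulos. Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547, 2019.

[15] A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems* 4, 2014.

[16] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.

[17] S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS* 356, 2004.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

---

# Appendices

## A Properties of the quantile projection

We call $((i-1)/m,i/m]$ the $i$-th cell of quantile levels.

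**Lemma 3. (Projection bounds)** Let $\nu,\nu'$ be distributions on $I$.

1. We have $\sup_s|F_{\Pi_\epsilon\nu}(s)-F_\nu(s)|\le\frac1{2m}+|\epsilon|$. If $|\epsilon|<\frac1{2m}$ and $mF_\nu(s)$ is an integer, then $F_{\Pi_\epsilon\nu}(s)=F_\nu(s)$.
2. If $\zeta$ has $m$ equally weighted atoms, then $W_p(\Pi_{\mathcal Q}\nu,\zeta)\le2^{1/p}W_p(\nu,\zeta)$.
3. We have $W_1(\Pi_\epsilon\nu,\nu')\le W_1(\Pi_{\mathcal Q}\nu',\nu')+2W_1(\nu,\nu')+2|\epsilon|D$.

*Proof.* For $s\in[V_-,V_+)$ we have $F_{\Pi_\epsilon\nu}(s)=\frac1m\#\{i:\tau_i\le F_\nu(s)-\epsilon\}$. For other $s$ the two CDFs agree. This gives part 1.

For part 2, sort the atoms $\zeta_i$. By monotonicity, $|F_\nu^{-1}(u)-\zeta_i|\ge|F_\nu^{-1}(\tau_i)-\zeta_i|$ on either the upper or the lower half of the $i$-th cell. Integrate the $p$-th powers and sum over $i$.

For part 3, let $\tilde\nu$ be the distribution on $I$ whose CDF on $[V_-,V_+)$ is $F_\nu-\epsilon$ clipped to $[0,1]$. Then $\Pi_\epsilon\nu=\Pi_{\mathcal Q}\tilde\nu$ and $W_1(\tilde\nu,\nu)\le|\epsilon|D$. The triangle inequality and the optimality of $\Pi_{\mathcal Q}\tilde\nu$ give

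$$
W_1(\Pi_{\mathcal Q}\tilde\nu,\nu')\le W_1(\Pi_{\mathcal Q}\nu',\tilde\nu)+W_1(\tilde\nu,\nu')\le W_1(\Pi_{\mathcal Q}\nu',\nu')+2W_1(\tilde\nu,\nu').\qquad\square
$$

Recall that $W_1$ is also the $L^1$ distance between CDFs. Combining Lemma 1 with parts 1 and 3, respectively, and iterating, we obtain for every $\eta$

$$
\bar W_1\big((\Pi_\epsilon\mathcal R)^M\eta,\eta^\pi\big)\le\beta^MD+\frac{(\frac1{2m}+|\epsilon|)D}{1-\beta}, \tag{3}
$$

$$
\bar W_1\big((\Pi_\epsilon\mathcal R)^M\eta,\eta^\pi\big)\le(2\beta)^MD+\frac{d_1+2|\epsilon|D}{1-2\beta}\qquad\text{if }\beta<\tfrac12. \tag{4}
$$

## B Counterexamples and lower bounds

Every instance in this appendix has a single action, so $\rho_t=1$.

### B.1 Proposition 1 and equality in Theorem 2

There are three states $x,o_0,o_1$. The state $o_j$ is absorbing with reward $(1-\gamma)j$. The state $x$ pays 0 and moves to $x,o_0,o_1$ with probabilities $q,q_0,q_1$. Take $I=[0,1]$ and $c_t=\mathbb I[X_t\ne x]$. Then $\beta=q\gamma$, and $\mathcal R\eta(o_j)=\delta_j$. Also,

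$$
\mathcal R\eta(x)=q_0\delta_0+q\,\mathrm{Law}(\gamma Z)+q_1\delta_\gamma,\qquad Z\sim\eta(x).
$$

First let $q_0=(1-q)/(2m)$, so that $q_0<\tau_1<q_0+q/m$. If the smallest atom at $x$ is $s$, then after applying $\Pi_{\mathcal Q}\mathcal R$ it is $\gamma s$. It is therefore 0 at the fixed point, and $\gamma^k$ after $k$ steps from $\delta_1$. This proves part 1 of Proposition 1.

Next let $m=1$, $0<q\le\frac12$ and $\frac1{2(1+q)}<q_1\le\frac12$. Then $q_0<\frac12\le q_0+q$. The atom at $x$ is again multiplied by $\gamma$ at each step, so $\eta^\pi_{\mathcal R}(x)=\delta_0$. The return $G$ from $x$ equals $\gamma^t$ with probability $q_1q^{t-1}$ for $t\ge1$, and is 0 otherwise. Since

$$
\mathbb P(G<\gamma^2)=1-q_1(1+q)<\tfrac12\le1-q_1=\mathbb P(G\le\gamma^2),
$$

we have $\Pi_{\mathcal Q}\eta^\pi(x)=\delta_{\gamma^2}$. For $\gamma=\frac12$, the fixed-point error is $\frac12$ and $d_\infty=\frac14$, while $\beta=q/2$ is arbitrarily small. This proves part 2. Choosing $q_1<\frac12$ makes all the medians unique, so the counterexample does not depend on tie-breaking.

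Finally, take $q=q_1=\frac12$ and $\gamma=2\beta$. The $W_1$ error of the fixed point is $\mathbb EG=\gamma/(2(1-\beta))$. The point $\gamma$ is also a median of $G$, so $d_1=\gamma-\mathbb EG=(1-2\beta)\mathbb EG$. This is the equality case of Theorem 2, part 3. $\square$

### B.2 The lower bound in Theorem 1

Let $x$ pay 0 and return to itself with probability $q=\tau_m$. Otherwise it moves to a state that pays $U\sim\mathrm{Uniform}[0,1]$ and then enters $o_0$. Take $c_t=\mathbb I[X_t\ne x]$ and $V_-=0$, so that $\beta=q\gamma$.

Let $s\ge0$ be the largest atom of $\eta^\pi_{\mathcal R}(x)$. Its target has mass at least $\tau_m$ on $[0,\gamma s]$. Hence $s\le\gamma s$, and $s=0$. The return from $x$ is $\gamma^TU$ for a geometric time $T\ge1$, so the $W_\infty$ error at $x$ is $\gamma$.

Let $\gamma\to1$. The quantile function of $\gamma^TU$ converges pointwise to the identity on $(0,1)$. The convergence is uniform because these functions are monotone with values in $[0,1]$. Thus $d_\infty\to\frac1{2m}$ and $1-\beta\to\frac1{2m}$, while the fixed-point error tends to 1. $\square$

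### B.3 The lower bound in Theorem 2

Let $m\ge2$ and $q=(\beta_p/\gamma)^p\in(\frac12,1]$, so that $\theta=(2q)^{1/p}\gamma$. Put

$$
J=\Big\lfloor\frac{\log m}{\log(2q)}\Big\rfloor,\qquad n_0=m,\qquad n_{t+1}=\Big\lceil\frac{n_t}{2q}\Big\rceil,\qquad f=\sum_{j=1}^J\theta^j .
$$

The sequence $n_t$ is nonincreasing. For $t\le J$ it satisfies $n_t\le m(2q)^{-t}+\frac{2q}{2q-1}\le C_0m(2q)^{-t}$, where $C_0=1+\frac{2q}{2q-1}$.

**The instance.** The states include all chains $S=(S_0\supseteq\dots\supseteq S_t)$ of depth $t\le J$ with $S_0=[m]$ and $|S_j|=n_j$. A chain pays 0. If $t<J$, then with probability $q$ it is extended by a uniformly random subset $S_{t+1}\subseteq S_t$ of size $n_{t+1}$. Otherwise, and always if $t=J$, it moves to its own exit state.

Fix $\Gamma>f$ and let

$$
u_i(S)=\Gamma i-\sum_{j=1}^t\theta^j\,\mathbb I[i\in S_j].
$$

The exit state pays $\gamma^{-(t+1)}u_i(S)$ for a uniform $i\in[m]$ and moves to $o_0$. Traces are 0 at chains and 1 elsewhere, which gives the prescribed $\beta_p$.

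**The fixed point.** We claim that at a chain of depth $t$, the $i$-th atom of $\eta^\pi_{\mathcal R}$ lies in $\gamma^{-t}[\Gamma i-f,\Gamma i]$, and equals the left endpoint if $i\in S_t$. This is immediate at depth $J$.

Suppose it holds at depth $t+1$. The target at depth $t$ then gives mass $1/m$ to each of these disjoint intervals. Its $\tau_i$-quantile is therefore the lower median of its conditional law on the $i$-th interval. If $i\in S_t$, the left endpoint has conditional probability at least $qn_{t+1}/n_t\ge\frac12$. This proves the claim. In particular, the atoms at the root are $\Gamma i-f$.

**The projection error.** The return from $S$ is $\gamma^{-t}u_i(S')$, where $S'$ is the last chain visited and $i$ is independent and uniform. Let $\zeta_S$ be uniform on the points $\gamma^{-t}u_i(S)$. Coupling through $i$ and applying Minkowski's inequality,

$$
W_p(\eta^\pi(S),\zeta_S)\le\gamma^{-t}\sum_{j=t+1}^J\theta^j\Big(\frac{q^{j-t}n_j}m\Big)^{1/p}\le C_0\sum_{l\ge1}\beta_p^l=:C_1 .
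$$

States that are not chains have zero projection error. Hence $d_p\le3C_1$ by Lemma 3, part 2. At the root, the fixed point is $\zeta_S$ shifted by $-f$, so its error is at least $f-C_1$.

We have $f\ge J\to\infty$ as $m\to\infty$. Since $m^{1/p}\gamma^{J+1}\le\theta^{J+1}\le2f$,

$$
\Lambda=1+f+\frac{m^{1/p}\gamma^{J+1}}{1-\gamma}\le\Big(2+\frac2{1-\gamma}\Big)f .
$$

The lower bound follows once $f\ge2C_1$. The error is then positive, so $d_p>0$ by part 1 of the theorem. $\square$

## C Proof

### C.1 Proof of Lemma 1

Let $\nu_t=(\mathrm b_t)_\#\eta(Y_t)$. Given a trajectory under $\pi$, the event $N>t$ has probability $\prod_{s=1}^tc_s/\rho_s$, which does not depend on $A_{t+1}$. A change of measure gives

$$
\mathbb E_\mu[c_{1:t}\tilde\Delta_{0:t}\mid Y_0=y]=\mathbb E_y\big[\mathbb I[N>t](\nu_{t+1}-\nu_t)\big].
$$

Summing over $t<n$ and adding $\eta(y)$ yields $\mathbb E_y[\nu_{\min(N,n)}]$. Letting $n\to\infty$ proves the representation. In terms of CDFs it reads

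$$
F_{\mathcal R\eta(y)}(s)=\mathbb E_y\big[\mathbb I[N<\infty]\,F_{\eta(Y_N)}(\mathrm b_N^{-1}(s))\big]+\mathbb P_y(N=\infty,\ G_{0:\infty}\le s). \tag{5}
$$

The same change of measure gives $\mathbb P_y(N=t)=\mathbb E_\mu[c_{1:t-1}(1-c_t)\mid Y_0=y]$, so $\beta_1=\beta$. The Markov property on each event $\{N=t\}$ gives $\mathcal R\eta^\pi=\eta^\pi$.

Coupling $Z\sim\eta(Y_N)$ and $Z'\sim\eta'(Y_N)$ optimally gives

$$
W_p^p(\mathcal R\eta(y),\mathcal R\eta'(y))\le\mathbb E_y[\gamma^{pN}]\,\bar W_p^p(\eta,\eta').
$$

Finally, suppose $z\le z'+c\mathbf 1$. Using the same trajectory and the same atom index for both arrays, the first stopped return exceeds the second by at most $\gamma c$. Taking quantiles proves (1). Levels outside $(0,1]$ give constant coordinates, for which (1) is trivial. $\square$

### C.2 Proof of Theorem 1

Fix $|\epsilon|\le\frac1{4m}$. Write $\xi=\xi_\epsilon$, $d=d_\infty$, $F_y=F_{\eta^\pi(y)}$ and $e_m=\frac1{2m}+|\epsilon|$. Let $E=\bar W_\infty(\xi,\eta^\pi)$, and assume $E>0$.

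**Step 1: no mass crosses a long gap.** Call a bounded open interval $O$ a *long gap at $y$* if its length exceeds $d$ and $\eta^\pi(y)(O)=0$.

The constant value $u$ of $F_y$ on a long gap is a multiple of $1/m$. Otherwise $u$ splits some cell $i$ into two parts of positive length. On one part $F_y^{-1}\le\inf O$, and on the other $F_y^{-1}\ge\sup O$. On the part not containing $\tau_i$ we would have $|F_y^{-1}-F_y^{-1}(\tau_i)|>d$, contradicting the definition of $d$.

Let $\mathcal C$ be the set of $\eta$ such that $F_{\eta(y)}=F_y$ on every long gap at every $y$. By Lemma 3, part 1, $\Pi_\epsilon$ preserves $\mathcal C$.

The operator $\mathcal R$ also preserves $\mathcal C$. If $O$ is a long gap at $y$, then $\mathcal R\eta^\pi(y)(O)=0$. Hence $\mathrm b_N^{-1}(O)$ has zero mass under $\eta^\pi(Y_N)$, almost surely on $\{N<\infty\}$. This interval is longer than $O$, so it is a long gap at $Y_N$. For $\eta\in\mathcal C$, equation (5) now gives $F_{\mathcal R\eta(y)}=F_{\mathcal R\eta^\pi(y)}=F_y$ on $O$.

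The set $\mathcal C$ contains $\eta^\pi$. It is closed under weak limits, because gaps are open and CDFs are right-continuous. Therefore $\xi=\lim_k(\Pi_\epsilon\mathcal R)^k\eta^\pi$ belongs to $\mathcal C$.

**Step 2: the error in quantile levels.** For $t>0$ define

$$
\varphi_\eta(t)=\max_y\sup_s\max\big\{F_y(s)-F_{\eta(y)}(s+t),\ F_{\eta(y)}(s)-F_y(s+t)\big\}\in[0,1].
$$

We have $\varphi_\xi(t)=0$ for $t\ge E$, so $H=\sup_{t>0}t\varphi_\xi(t)$ is finite. Apply (5) to both $\xi$ and $\eta^\pi$. The event $N=\infty$ contributes a nonpositive amount to each difference, and so

$$
\varphi_{\mathcal R\xi}(t)\le\max_y\mathbb E_y\big[\mathbb I[N<\infty]\,\varphi_\xi(t/\gamma^N)\big]\le\frac{\beta H}t .
$$

Since $\xi=\Pi_\epsilon\mathcal R\xi$, Lemma 3 gives $\varphi_\xi\le e_m+\varphi_{\mathcal R\xi}$. Multiplying by $t\le E$ yields $H\le e_mE+\beta H$. Consequently $\varphi_{\mathcal R\xi}(E/2)\le2\beta e_m/(1-\beta)$. With $n=\lfloor me_m\frac{1+\beta}{1-\beta}\rfloor$, we obtain

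$$
e_m+\varphi_{\mathcal R\xi}(E/2)<\frac{n+1}m. \tag{6}
$$

**Step 3: from levels to distances.** Choose $y$ attaining $E$, and write $z_i=z^*_\epsilon(y,i)$, which is nondecreasing in $i$. Let $l_j$ and $r_j$ be the infimum and supremum of $F_y^{-1}$ on the $j$-th cell. Then $r_j-l_j\le2d$. For some $i$, either $E=z_i-l_i$ or $E=r_i-z_i$.

If $E=z_i-l_i$, let $O=(l_i,l_i+E/2)$. For $s\in O$ we have $F_{\xi(y)}(s)\le\frac{i-1}m<F_y(s)$. Since $s+E/2<z_i$, we also have $F_{\mathcal R\xi(y)}(s+E/2)<\tau_i+\epsilon\le\frac{i-1}m+e_m$. By (6),

$$
\frac{i-1}m<F_y(s)<\frac{i+n}m .
$$

If $E=r_i-z_i$, let $O=(r_i-E/2,r_i)$. For $s\in O$ we have $F_y(s)<\frac im\le F_{\xi(y)}(s)$. Since $s-E/2>z_i$, we also have $F_{\mathcal R\xi(y)}(s-E/2)\ge\tau_i+\epsilon\ge\frac im-e_m$. By (6),

$$
\frac{i-n-1}m<F_y(s)<\frac im .
$$

In both cases $F_{\xi(y)}\ne F_y$ throughout $O$, so $O$ contains no long gap by Step 1. The values of $F_y$ on $O$ lie strictly between two multiples of $1/m$ that differ by $(n+1)/m$. Hence $O$ meets at most $n+1$ of the intervals $[l_j,r_j]$.

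The rest of the real line consists of the intervals $(r_j,l_{j+1})$, where $r_0=-\infty$ and $l_{m+1}=\infty$. On the $j$-th of these, $F_y=j/m$. Thus $O$ meets at most $n$ of them, each in an interval of length at most $d$. Adding lengths gives $E/2\le2(n+1)d+nd$, and therefore

$$
E\le\Big(6me_m\frac{1+\beta}{1-\beta}+4\Big)d .
$$

For $me_m=\frac12$ this is at most $7d/(1-\beta)$. For $me_m\le\frac34$ it is at most $9d/(1-\beta)$. The converse is proved in Appendix B.2. $\square$

### C.3 Proof of Theorem 2

Let $\eta_0=\Pi_{\mathcal Q}\eta^\pi$, $\eta_{k+1}=\Pi_{\mathcal Q}\mathcal R\eta_k$ and $f_k=\bar W_p(\eta_k,\eta_0)$. By Lemma 3, part 2, and Lemma 1,

$$
f_{k+1}\le2^{1/p}\bar W_p(\mathcal R\eta_k,\eta_0)\le2^{1/p}\big(\beta_p(f_k+d_p)+d_p\big)\le\theta f_k+4d_p .
$$

Thus $f_J\le4d_p\sum_{k<J}\theta^k$. Between distributions with $m$ equally weighted atoms we have $W_\infty\le m^{1/p}W_p$. Together with (1), this gives $\bar W_\infty(\eta_{k+1},\eta_k)\le4d_pm^{1/p}\gamma^k$. Hence, for every $J$,

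$$
\bar W_p(\eta^\pi_{\mathcal R},\eta^\pi)\le d_p+4d_p\Big(\sum_{k<J}\theta^k+\sum_{k\ge J}m^{1/p}\gamma^k\Big).
$$

The indices with $\theta^k\le m^{1/p}\gamma^k$ form an initial segment, possibly infinite. The infimum over $J$ of the bracket is therefore $\Lambda\ge1$, which proves part 1.

Part 2 is proved in Appendix B.3. Part 3 follows from (4) with $\epsilon=0$ and $M\to\infty$, together with Appendix B.1. $\square$

### C.4 Proof of Lemma 2

Let $r=(1-\gamma)D/3$ and $z\in\mathcal Z$. Every sampled target has total mass one and is supported on $I'=[V_-+r,V_+-r]$. Every step has length at most $B\alpha_0\le r$, so a coordinate in $I'$ stays in $I$. A coordinate above $I'$ has $g=\tau_i-1<0$, and one below $I'$ has $g=\tau_i>0$. These move inward by at most $r$ and also stay in $I$. $\square$

### C.5 Proof of Proposition 2

We prove a more general statement, which is used again for Theorem 4. Write $\iota=(y,i)$ for a coordinate, and note that $L\ge2$.

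**Lemma 4. (Moving barrier)** Let $\Phi:\mathcal Z\to\mathcal Z$ satisfy (1). Let $M\ge1$, $0<\kappa\le1/B$ and $0<v\le1$ satisfy

$$
\omega\Big(\frac{2Lh_M}\kappa+\frac D{\alpha_0}\Big)\le v. \tag{7}
$$

Suppose that $\mathbb E\,e^{\kappa(g(z)(\iota)+v)}\le1$ whenever $z(\iota)>\Phi(z)(\iota)$. Then, with probability at least $1-\delta/2$,

$$
z_k\le\Phi^M(V_+\mathbf 1)+\frac{v\alpha_k}\omega\mathbf 1\qquad\text{for all }k\le K.
$$

If instead $\mathbb E\,e^{\kappa(-g(z)(\iota)+v)}\le1$ whenever $z(\iota)<\Phi(z)(\iota)$, then with the same probability $z_k\ge\Phi^M(V_-\mathbf 1)-\frac{v\alpha_k}\omega\mathbf 1$ for all $k\le K$.

*Proof.* Put $\sigma=2L/\kappa$ and $U_l=\Phi^l(V_+\mathbf 1)$. Define deterministic arrays by the coordinatewise minimum

$$
u_k=\min_{1\le l\le M}\Big\{U_l+\alpha_k\Big(\sigma h_l+\frac D{\alpha_0}\Big)\mathbf 1\Big\}.
$$

By (7), it suffices to show that $z_k\le u_k$ for all $k\le K$. The barrier has three properties:

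- (a) $u_k\ge(V_-+\sigma\alpha_k)\mathbf 1$ and $u_0\ge z_0+\sigma\alpha_0\mathbf 1$.
- (b) $u_k-u_{k+1}\le v\alpha_k\mathbf 1$.
- (c) If $z\in\mathcal Z$ and $z\le u_k$, then $\Phi(z)\le u_k-\sigma\alpha_k\mathbf 1$.

Property (a) follows from $U_l\ge V_-\mathbf 1$ and $h_l\ge1$. Property (b) follows from (7) and $\alpha_k-\alpha_{k+1}\le\omega\alpha_k$. For (c), note that $z\le U_l+\alpha_k(\sigma h_l+D/\alpha_0)\mathbf 1$ for $0\le l<M$, where the case $l=0$ holds because $z\le V_+\mathbf 1$. Apply (1), use $\gamma h_l=h_{l+1}-1$, and minimize over $l$.

Suppose the barrier is first crossed at time $T\le K$, in coordinate $\iota$. Put

$$
E_k=\frac{z_k(\iota)-u_k(\iota)}{\alpha_k},\qquad \zeta_k=g_k(z_k)(\iota)+v .
$$

Then $E_0\le-\sigma$, $E_k\le0$ for $k<T$, and $E_T>0$. Let $j<T$ be the last time before $T$ with $E_j\le-\sigma$.

For $j\le k<T$ we have $E_{k+1}>-\sigma$. By (a), $z_{k+1}(\iota)>V_-$, so clipping did not increase this coordinate. By (b), $E_{k+1}\le e^\omega(E_k+\zeta_k)$. Since $e^\omega\ge1$, this implies, for either sign of $E_k+\zeta_k$,

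$$
\min(E_{k+1},0)\le E_k+\zeta_k .
$$

Summing over $k$ gives $\sum_{k=j}^{T-1}\zeta_k\ge\sigma$. The first term satisfies $\zeta_j\le2B\le L/\kappa$.

Let $\chi_k=\mathbb I[z_k(\iota)>\Phi(z_k)(\iota)]$. For $j<k<T$ we have $z_k\le u_k$ and $E_k>-\sigma$, so $\chi_k=1$ by (c). A crossing therefore implies that, for some $\iota$ and some $j<K$,

$$
\sup_{n>j}\ \sum_{k=j+1}^n\chi_k\zeta_k\ge L/\kappa .
$$

For each fixed pair $(\iota,j)$, the hypothesis makes $\exp(\kappa\sum_{k=j+1}^n\chi_k\zeta_k)$ a nonnegative supermartingale in $n$ that starts at 1. By Ville's maximal inequality, the displayed event has probability at most $e^{-L}$. A union bound gives $m|\mathcal Y|Ke^{-L}\le\delta/2$.

The argument used only the recursion (2), the bound $|g|\le B$ and the hypotheses on $\Phi$. Property (1) is preserved when $\Phi$ is replaced by $z\mapsto-\Phi(-z)$. Applying the argument to $-z_k$ proves the second assertion. $\square$

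To prove Proposition 2, take $\kappa=\epsilon/B^2$ and $v=\epsilon/2$. Then $2\omega Lh_M/\kappa\le\epsilon/4$ and $\omega D/\alpha_0\le B\sqrt\omega\le\epsilon/4$, so (7) holds.

If $z(\iota)>\Phi_\epsilon(z)(\iota)$, then $\tau_i+\epsilon\le1$ and $\mathcal R\eta_z(y)((-\infty,z(\iota)))\ge\tau_i+\epsilon$. Hence $\mathbb Eg(z)(\iota)\le-\epsilon$. Hoeffding's lemma gives

$$
\mathbb E\,e^{\kappa(g(z)(\iota)+v)}\le\exp\big(-\kappa\epsilon/2+\kappa^2B^2/2\big)=1 .
$$

If $z(\iota)<\Phi_{-\epsilon}(z)(\iota)$, then $\tau_i-\epsilon>0$ and $F_{\mathcal R\eta_z(y)}(z(\iota))<\tau_i-\epsilon$. Hence $\mathbb Eg(z)(\iota)\ge\epsilon$, and the same estimate applies to $-g$. Apply the first assertion of Lemma 4 to $\Phi_\epsilon$ and the second to $\Phi_{-\epsilon}$. $\square$

### C.6 Proof of Theorem 3

Coordinatewise inequalities between arrays are preserved by sorting. Thus, if $\ell-s\mathbf 1\le z\le u+s\mathbf 1$ with $s\ge0$, then for every $y$ and every distribution $\nu$,

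$$
\big|F^{-1}_{\eta_z(y)}-F^{-1}_\nu\big|\le s+\max\Big\{\big(F^{-1}_{\eta_u(y)}-F^{-1}_\nu\big)_+,\ \big(F^{-1}_\nu-F^{-1}_{\eta_\ell(y)}\big)_+\Big\}. \tag{8}
$$

Suppose $\omega\le(1-\gamma)\epsilon^2/(8B^2L)$. Proposition 2 then applies to every $M$. Choose $M$ with $\gamma^MD\le\epsilon\alpha_K/(2\omega)$. Since $\Phi_{\pm\epsilon}$ are $\gamma$-contractions, with probability at least $1-\delta$,

$$
z^*_{-\epsilon}-\frac D\omega e^{-\omega k}\mathbf 1\le z_k\le z^*_\epsilon+\frac D\omega e^{-\omega k}\mathbf 1\qquad\text{for all }k\le K.
$$

For part 1, take $\epsilon=\frac1{4m}$ and use (8) and Theorem 1. For part 2, the margin condition says that $z^*_0$ is fixed by $\Phi_{\pm\epsilon}$, so $z^*_{\pm\epsilon}=z^*_0$. $\square$

### C.7 Proof of Theorem 4

Throughout, $\omega\le L/K$ and $\alpha_K/\omega\le D/\log K$.

**Parts 1 and 2.** Let $b=\beta$ for part 1 and $b=2\beta$ for part 2. Take

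$$
M=\Big\lceil\frac L{1-b}\Big\rceil\le\frac{2L}{1-b},\qquad\epsilon=\frac{4BL^{3/2}}{\sqrt{K(1-b)}} .
$$

If $\epsilon>1$, the claimed bound exceeds $D$ and is trivial. Otherwise Proposition 2 applies, with $\epsilon\alpha_K/(2\omega)\le\epsilon D$ and $b^M\le1/K\le\epsilon$.

Bound the maximum in (8) by the sum, integrate, and apply (3) or (4) to both enclosing arrays. The resulting bounds are, respectively,

$$
\frac D{m(1-\beta)}+\frac{5\epsilon D}{1-\beta}\qquad\text{and}\qquad\frac{2d_1+7\epsilon D}{1-2\beta}.
$$

Substituting $\epsilon$ proves both parts.

**Part 3.** Since $B=1$, all weights $w_{t,a}$ are nonnegative. Take

$$
M=\Big\lceil\frac L{1-\beta}\Big\rceil,\qquad\kappa=\frac{L^{3/2}}{(1-\beta)\sqrt K},\qquad v=5(1-\beta)\kappa .
$$

We may assume $\kappa\le\frac15$ and $m(1-\beta)\ge1$, since otherwise the claim is trivial. The left side of (7) is at most $4L^{3/2}/\sqrt K+\sqrt\omega\le v$.

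We apply Lemma 4 to a map defined through exponential moments. Write $S_\nu=1-F_\nu$ and $\hat S_{z,y}=S_{\hat{\mathcal R}\eta_z(y)}$. With $\inf\emptyset=\infty$, set

$$
H_{z,y}(s)=\frac1\kappa\log\mathbb E\,e^{\kappa\hat S_{z,y}(s)},\qquad
\Psi(z)(y,i)=\min\big\{V_+,\ \inf\{s:H_{z,y}(s)+v\le1-\tau_i\}\big\}.
$$

For $s<V_-$ we have $H_{z,y}(s)=1$, so $\Psi$ maps into $\mathcal Z$. If $z\le z'+c\mathbf 1$ with $c\ge0$, nonnegativity of the weights gives $\hat S_{z,y}(s+\gamma c)\le\hat S_{z',y}(s)$. Hence $\Psi$ satisfies (1).

If $z(\iota)>\Psi(z)(\iota)$, some $s<z(\iota)$ satisfies $H_{z,y}(s)+v\le1-\tau_i$. Since $g(z)(\iota)\le\tau_i-1+\hat S_{z,y}(s)$, we get $\mathbb E\,e^{\kappa(g(z)(\iota)+v)}\le1$. Put $u=\Psi^M(V_+\mathbf 1)$. Lemma 4 shows that $z_K\le u+8\kappa D\mathbf 1$ with probability at least $1-\delta/2$.

It remains to compare $\eta_u$ with $\eta^\pi$. Let $\psi(r)=(e^{\kappa r}-1)/(e^\kappa-1)$. This is an increasing convex bijection of $[0,1]$ with Lipschitz constant $\kappa/(1-e^{-\kappa})\le1+\kappa$. In particular $1-\psi(r)\le(1+\kappa)(1-r)$, so $r\le\psi(r)+\kappa$. Let $\eta^\psi(y)$ be the distribution with survival function $\psi\circ S_{\eta(y)}$.

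If $\Psi(z)(y,i)>s$, then $1-\tau_i<H_{z,y}(s)+v$. Counting such indices gives

$$
S_{\eta_{\Psi(z)}(y)}(s)\le H_{z,y}(s)+v+\tfrac1{2m}.
$$

Jensen's inequality for the weights $w_{t,a}$ gives

$$
\psi(H_{z,y}(s))=\mathbb E\,\psi(\hat S_{z,y}(s))\le S_{\mathcal R\eta_z^\psi(y)}(s).
$$

Combining the two,

$$
S_{\eta^\psi_{\Psi(z)}(y)}(s)\le S_{\mathcal R\eta_z^\psi(y)}(s)+(1+\kappa)\big(v+\tfrac1{2m}\big). \tag{9}
$$

Define the one-sided error

$$
W^+(\eta)=\max_y\int_I\big(S_{\eta(y)}-S_{\eta^\pi(y)}\big)_+=\max_y\int_0^1\big(F^{-1}_{\eta(y)}-F^{-1}_{\eta^\pi(y)}\big)_+ .
$$

Equation (5), convexity of the positive part and a change of variables give $W^+(\mathcal R\eta)\le\beta W^+(\eta)$. Iterating (9) therefore yields

$$
W^+(\eta_u)\le\kappa D+W^+(\eta_u^\psi)\le\kappa D+\beta^MD+\frac{(1+\kappa)(v+\frac1{2m})D}{1-\beta}\le\frac D{2m(1-\beta)}+9\kappa D .
$$

The last step uses $\beta^M\le1/K\le\kappa\le\frac15$ and $m(1-\beta)\ge1$.

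For the lower side, reflect the construction. Define $H^-_{z,y}(s)$ using $\hat{\mathcal R}\eta_z(y)((-\infty,s))$ in place of $\hat S_{z,y}(s)$, and let

$$
\Psi^-(z)(y,i)=\max\big\{V_-,\ \sup\{s:H^-_{z,y}(s)+v\le\tau_i\}\big\}.
$$

For $s>z(\iota)$ we have $-g(z)(\iota)\le\hat{\mathcal R}\eta_z(y)((-\infty,s))-\tau_i$. The second assertion of Lemma 4 thus gives $z_K\ge\ell-8\kappa D\mathbf 1$ with probability at least $1-\delta/2$, where $\ell=(\Psi^-)^M(V_-\mathbf 1)$. The preceding calculation, with lower tails in place of upper tails, bounds $\int_0^1(F^{-1}_{\eta^\pi(y)}-F^{-1}_{\eta_\ell(y)})_+$ by the same quantity $\frac D{2m(1-\beta)}+9\kappa D$.

Integrating (8), we conclude that with probability at least $1-\delta$,

$$
\bar W_1(\eta_{z_K},\eta^\pi)\le\frac D{m(1-\beta)}+26\kappa D\le\frac D{m(1-\beta)}+\frac{\Delta_K}{1-\beta}.\qquad\square
$$
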